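\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\mm{\mathbf m}\def\nn{\mathbf n}\def\pp{\mathbf p}\def\qq{\mathbf q}
\def\kk{\mathbf k}\def\jj{\mathbf j}\def\ee{\mathbf e}\def\zz{\mathbf z}
\def\vv{\mathbf v}\def\oo{\mathbf 0}\def\one{\mathbf 1}
\def\E{\mathbb E}\def\P{\mathbb P}\def\D{\mathcal D}\def\F{\mathcal F}
\def\Var{\mathrm{Var}}

\title{\bf Filtering hidden Markov measures with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider a Fleming--Viot signal with nonatomic mutation measure of total mass $\theta$, observed through samples taken at discrete times. Under a Dirichlet process prior, the filtering distributions are known to be finite mixtures of Dirichlet processes, which involve all past data and grow without bound. We show that, for every initial distribution, the filter is within squared Hellinger distance $Ce^{-\kappa L}$ of a finite mixture whose components are built from the last $L$ time units of data, where $\kappa=\min(\theta,1)/2$. Under the Dirichlet prior this mixture is explicit and the bound holds for every data sequence. The rate does not depend on the sampling times, the sample sizes or the number of observed types, and it is optimal for $\theta\le1$. The proof shows that the filter stays in a subfamily of mixtures described by Lorentzian polynomials, and derives from this a Poincar\'e inequality for the dual process conditioned on the data.
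\end{abstract}

\section{Introduction}

\subsection{Hidden Markov measures and their memory}

A hidden Markov measure is a measure-valued Markov process $X_t$, the \emph{signal}, which is seen only through observations $Y_1,Y_2,\ldots$ collected at times $t_1\le t_2\le\cdots$. The basic inferential objects are the \emph{filtering distributions} $\nu_t$, that is, the laws of $X_t$ given the data available at time $t$. When the signal is a Fleming--Viot (FV) diffusion and the data are draws from its current state, Papaspiliopoulos, Ruggiero and Span\`o \cite{PRS} proved that finite mixtures of Dirichlet processes are preserved by the filtering recursion. Their theorem has two limitations. The initial law must already be such a mixture. Moreover, no observation is ever discarded, so the number of components grows without bound, exponentially in the number of distinct values seen in the past. The effective number of components was raised as a question, in the parametric case, in \cite{PR}.

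One line of later research has extended the exact formulae, to prediction and smoothing \cite{ALR21,ALR23}, to unlabelled two-parameter signals \cite{DRS} and to subordinated Wright--Fisher signals \cite{JS}. Another reduces the mixtures for finite dimensional signals by pruning or by simulating the dual process \cite{KPR,KPPR}. For finitely many types, a fixed time grid and diverging sample sizes, it is shown in \cite{MAGR} that only neighbouring sampling times matter asymptotically. We know of no result in this literature that bounds the memory of the FV filter uniformly in time.

The general theory of filter stability does not supply such a bound. The classical exponential estimates rest on two-sided bounds on a transition density \cite{AZ,DG}, the infinite dimensional theory of \cite{TvH} assumes nondegenerate observations, and the dimension-free estimates of \cite{W} concern linear Gaussian signals with log-concave likelihoods. For a FV signal with nonatomic mutation measure, neither the transition kernels nor the emission distributions are dominated by a $\sigma$-finite measure.

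In this paper we remove both limitations for these signals, at the price of an exponentially small error. Let $\theta$ be the total mass of the mutation measure, let $\kappa=\min(\theta,1)/2$, and let $N$ bound the number of observations in a time interval of length $2/\kappa$. Our main result, Theorem \ref{main}, states that for every initial law
\[
H^2(\nu_t,\hat\nu_t)\le 60(1+N)\,e^{-\kappa L},
\]
where $H$ is the Hellinger distance and $\hat\nu_t$ is a finite mixture of Dirichlet processes whose atoms are values observed in $(t-L,t]$. For a stationary signal, $\hat\nu_t$ is obtained by running the recursion of \cite{PRS} over this window. All it needs from the earlier data is which values in the window had been seen before, and the bound holds for every data sequence. For an arbitrary and possibly unknown initial law, restarting the recursion from the Dirichlet prior achieves the same exponent, in mean and almost surely. For $\theta\le1$ the exponent cannot be improved (Proposition \ref{sharp}).

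The argument has three steps. We first refine the closure theorem of \cite{PRS}, by showing that the rescaled mixture weights remain the coefficients of a Lorentzian polynomial in the sense of \cite{BH} (Proposition \ref{closure}). We then prove a strict concavity property for the likelihood of the future data (Proposition \ref{curv}). A discrete Bochner argument turns these two facts into a Poincar\'e inequality for the conditioned dual process, and hence into exponential forgetting (Theorem \ref{forget}). The idea of deriving filter stability from a conditional Poincar\'e inequality appears in \cite{KMM}. The work here lies in proving one whose constant does not depend on the data.

\subsection{Notations}

The type space $\mathcal Y$ is a locally compact Polish space, $P_0$ is a \emph{nonatomic} probability measure on $\mathcal Y$, and
\[
\alpha=\theta P_0,\qquad \theta>0,\qquad \kappa=\tfrac12\min(\theta,1),\qquad \lambda_n=\tfrac12n(\theta+n-1).
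\]
In any given computation only finitely many distinct values $y_1^*,\ldots,y_K^*$ are involved. We identify $y_i^*$ with $i$, and the point measure $\sum_im_i\delta_{y_i^*}$ with $\mm\in\mathbb Z_+^K$. We write $|\mm|=\sum_im_i$, $\mm!=\prod_im_i!$, $\zz^\mm=\prod_iz_i^{m_i}$, $\ee_i$ for the unit vectors, $\one_R=\sum_{i\in R}\ee_i$, and $\nabla_if(\mm)=f(\mm)-f(\mm-\ee_i)$.

The Hellinger distance is defined by $H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is a metric bounded by one, it does not increase under Markov kernels, and $H^2$ is jointly convex. The total variation distance is at most $\sqrt2H$. A sequence is called log-concave if it is nonnegative, has no internal zeros and satisfies $c_q^2\ge c_{q-1}c_{q+1}$.

\section{Lorentzian polynomials and Poincar\'e inequalities}

A homogeneous polynomial of degree $d\ge2$ is \emph{Lorentzian} if it is a limit of homogeneous polynomials with positive coefficients all of whose derivatives of order $d-2$ have signature $(+,-,\ldots,-)$. In degrees $0$ and $1$ one only asks for nonnegative coefficients. We use the following results of Br\"and\'en and Huh \cite{BH}.
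\begin{itemize}
\item \emph{Closure}: the class is closed under limits, nonnegative linear substitutions, partial derivatives and products (Theorem 2.10, Corollaries 2.11 and 2.32).
\item \emph{Log-concavity}: a nonzero Lorentzian polynomial $G$ is log-concave on the positive orthant (Theorem 2.30). By continuity, at every point of the closed orthant and for all real $v_i$,
\begin{equation}\label{lc}
G\sum_{i,j}v_iv_j\partial_i\partial_jG\le\Big(\sum_iv_i\partial_iG\Big)^2.
\end{equation}
\item \emph{Symbols}: let $T$ be a homogeneous linear operator on polynomials of degree at most $d$ in each variable $w_i$. If its symbol $T\prod_i(w_i+u_i)^d$ is Lorentzian, then $T$ preserves the class (Theorem 3.2).
\item \emph{Examples}: $\sum_q\binom dqc_qw^qu^{d-q}$ is Lorentzian if $(c_q)$ is log-concave (Example 2.26). So is $\sum_\qq\mathbf w^\qq/\qq!$ if $\qq$ ranges over an M-convex set, such as the integer points of a box with a given coordinate sum (Theorem 3.10).
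\end{itemize}
Two known consequences will be needed; see also \cite{BLP}.

\begin{lemma}\label{ops}
The following operations preserve Lorentzian polynomials.

{\rm(a)} Reweighting a variable $w$, that is $w^q\mapsto c_qw^q$ with $(c_q)$ log-concave.

{\rm(b)} Merging variables $\mathbf w=(w_1,\ldots,w_l)$ into a new variable $\xi$, that is $\mathbf w^\qq/\qq!\mapsto\xi^{|\qq|}/|\qq|!$.
\end{lemma}

\begin{proof}
Each untouched variable contributes a factor $(w_i+u_i)^d$ to the symbol. The remaining factor is the first of the examples in case (a). In case (b) it is
\[
(d!)^l\sum_{\qq\in\{0,\ldots,d\}^l}\frac{\xi^{|\qq|}}{|\qq|!}\prod_{i=1}^l\frac{u_i^{d-q_i}}{(d-q_i)!},
\]
which is of the second kind.
\end{proof}

The next Lemma follows the Bochner method of \cite{BCDP}. The case $B(\nn)=1/\nn!$ corresponds to the ultra-log-concave distributions treated in \cite{CW}.

\begin{lemma}\label{poinc}
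Let $\Lambda\subset\mathbb Z^K$ be a finite box. Let $A,B$ be positive on $\Lambda$ and zero elsewhere, with $\mu=AB$ a probability mass function. Suppose that, for some $c>0$ and all $\nn\in\Lambda$, $\vv\in\mathbb R^K$,
\begin{align}
\frac{(\sum_iv_iA(\nn+\ee_i))^2}{A(\nn)}&\ge\sum_{i,j}v_iv_jA(\nn+\ee_i+\ee_j),\label{hA}\\
\frac{(\sum_iv_iB(\nn-\ee_i))^2}{B(\nn)}&\ge\sum_{i,j}v_iv_jB(\nn-\ee_i-\ee_j)+c\sum_iv_i^2B(\nn-\ee_i).\label{hB}
\end{align}
Then, for every $f$,
\[
c\,\Var_\mu f\le\mathcal E(f):=\sum_{\nn,i}A(\nn)B(\nn-\ee_i)(\nabla_if(\nn))^2.
\]
\end{lemma}

\begin{proof}
Summation by parts shows that the self-adjoint operator on $L^2(\mu)$ with quadratic form $\mathcal E$ is $\mathcal Kf=f_\downarrow-f_\uparrow$, where
\[
f_\downarrow(\nn)=\sum_i\frac{B(\nn-\ee_i)}{B(\nn)}\nabla_if(\nn),\qquad
f_\uparrow(\nn)=\sum_i\frac{A(\nn+\ee_i)}{A(\nn)}\nabla_if(\nn+\ee_i).
\]
Let $\sum^*$ denote summation over $(\nn,i,j)$ with weight $A(\nn)B(\nn-\ee_i-\ee_j)$. This weight is symmetric in $i,j$, and it vanishes unless $\nn$, $\nn-\ee_i$, $\nn-\ee_j$ and $\nn-\ee_i-\ee_j$ all lie in $\Lambda$. Using \eqref{hB}, \eqref{hA} and shifts of the summation index,
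\begin{align*}
\mu(f_\downarrow^2)&\ge\textstyle\sum^*\nabla_if(\nn)\,\nabla_jf(\nn)+c\,\mathcal E(f),\\
\mu(f_\uparrow^2)&\ge\textstyle\sum^*\nabla_if(\nn-\ee_j)\,\nabla_jf(\nn-\ee_i),\\
\mu(f_\downarrow f_\uparrow)&=\textstyle\sum^*\nabla_if(\nn-\ee_j)\,\nabla_jf(\nn)=\sum^*\nabla_if(\nn)\,\nabla_jf(\nn-\ee_i).
\end{align*}
Hence $\mu((\mathcal Kf)^2)\ge c\,\mathcal E(f)+\sum^*(\nabla_i\nabla_jf(\nn))^2\ge c\,\mathcal E(f)$, so every nonzero eigenvalue of $\mathcal K$ is at least $c$. Since $\Lambda$ is connected, the kernel of $\mathcal K$ consists of the constants.
\end{proof}

\section{Filtering Fleming--Viot processes with finite memory}

\subsection{The static model: mixtures of Dirichlet processes}

Let $\Pi_{\alpha+\mm}$ be the law of the Dirichlet process with parameter $\alpha+\mm$. Suppose that $x$ has as its law the finite mixture $\sum_\mm w_\mm\Pi_{\alpha+\mm}$, and that a draw from $x$ takes the value $y_i^*$. By \cite{A}, the posterior is proportional to
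\begin{equation}\label{update}
\sum_\mm w_\mm\frac{\gamma(\mm)}{\theta+|\mm|}\,\Pi_{\alpha+\mm+\ee_i}.
\end{equation}
Here $\gamma(\mm)=m_i$ if $y_i^*$ is an atom of some $\nn$ with $w_\nn>0$, and $\gamma\equiv1$ otherwise. Indeed, $\gamma(\mm)/(\theta+|\mm|)$ is the density of the predictive law $(\alpha+\mm)/(\theta+|\mm|)$ with respect to the sum of $\alpha$ and the counting measure on those atoms.

\subsection{The signal: Fleming--Viot process}

Let $J_t$ be the death process on $\mathbb Z_+$ that starts from infinity and leaves $n$ at rate $\lambda_n$. The signal is the FV diffusion with mutation measure $\alpha$. It has stationary law $\Pi_\alpha$ and transition function \cite{EG}
\begin{equation}\label{trans}
P_t(x,\cdot)=\sum_{n\ge0}\P(J_t=n)\int\Pi_{\alpha+\delta_{y_1}+\cdots+\delta_{y_n}}(\cdot)\,x(dy_1)\cdots x(dy_n).
\end{equation}
The propagation theorem of \cite{PRS} states that
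\begin{equation}\label{predict}
\Pi_{\alpha+\mm}P_t=\sum_{\nn\le\mm}p_{\mm,\nn}(t)\,\Pi_{\alpha+\nn},
\end{equation}
where $p_{\mm,\nn}(t)$ is the transition function of the \emph{dual process}, which moves from $\mm$ to $\mm-\ee_i$ at rate $m_i(\theta+|\mm|-1)/2$.

The sampling times $0<t_1\le t_2\le\cdots$ are deterministic, with finitely many in each bounded interval. Given the signal, the $Y_k$ are independent with laws $X_{t_k}$. Equal times represent samples of size larger than one, which we process in the order of their indices. Let $\F_t=\sigma(Y_k:t_k\le t)$ and $\nu_t=\mathcal L(X_t\mid\F_t)$, and set
\[
N_s=\#\{k:s<t_k\le s+2/\kappa\},\qquad C_s=60(1+N_s).
\]

Denote by $\Phi_{s,t}(\mm)$ the finite mixture obtained by starting from $\Pi_{\alpha+\mm}$ at time $s$ and applying \eqref{predict} and \eqref{update} to the data in $(s,t]$. It is defined for every data sequence, and it is a version of the filter when $X_s\sim\Pi_{\alpha+\mm}$. With $t$ fixed, let $V_s$ be the set of values observed in $(s,t]$. We call $\{i\in V_s:m_i>0\}$ the \emph{class} of $\mm$ on $(s,t]$. It records which atoms of $\mm$ are going to be observed.

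\subsection{The dual process conditioned on the data}

Fix $s<t$, the data in $(s,t]$ and a set $R\subset V_s$. Call an observation \emph{new} if its value is not in $R$ and does not occur earlier in $(s,t]$. For $u\in[s,t]$, let $R_u$ consist of the values in $V_u$ that belong to $R$ or are observed in $(s,u]$, and let $E_u$ be the set of vectors of class $R_u$ on $(u,t]$.

Start the recursion at time $u$ from some $\mm\in E_u$. The component in which no death has occurred always has positive weight, so \eqref{update} uses $\gamma\equiv1$ exactly at the new observations, whichever $\mm\in E_u$ was chosen. Replace the weights by the row vector $a(\mm)=\Gamma(\theta+|\mm|)w_\mm$. Up to normalisation, prediction over a time $h$ becomes $a\mapsto ae^{h\D}$ and observing $y_i^*$ becomes $a\mapsto aU$, where the nonzero entries of the two matrices are
\begin{equation}\label{DU}
\D(\mm,\mm-\ee_j)=\frac{m_j}2,\qquad\D(\mm,\mm)=-\lambda_{|\mm|},\qquad U(\mm,\mm+\ee_i)=\gamma(\mm).
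\end{equation}
We say that a finitely supported $a\ge0$ is Lorentzian if
\[
G_a(z_0,\zz)=\sum_\mm a(\mm)\,z_0^{d-|\mm|}\zz^\mm
\]
is a Lorentzian polynomial for all large $d$. Point masses are Lorentzian. The following result therefore confines the filter to a subfamily of the finite mixtures. A related fact, that death chains with quadratic rates on $\mathbb Z_+$ can preserve real-rootedness, appears in \cite{LV}.

\begin{proposition}\label{closure}
If $a$ is Lorentzian, then so are $ae^{h\D}$ for $h\ge0$, and $aU$ for either form of $\gamma$.
\end{proposition}

\begin{proof}
The update reweights $z_i$ by $c_q=q$ or by $c_q=1$, and then multiplies by $z_i$. For the prediction, restrict $\D$ to the finite set $\{|\mm|\le d\}$ and split it into its off-diagonal and diagonal parts. The former acts on $G_a$ as $\frac12z_0\sum_{j\ge1}\partial_j$, so it generates the substitutions $z_j\mapsto z_j+hz_0/2$. The latter generates the reweighting of $z_0$ by $c_q=e^{-h\lambda_{d-q}}$, which is log-concave because $\lambda_n$ is convex. The Lie product formula and closure under limits complete the proof.
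\end{proof}

Let $T_{u,u'}$ be the time-ordered product of the matrices $e^{h\D}$ and $U$ over $(u,u']$, and define
\[
b_u(\mm)=\sum_\nn\frac{T_{u,t}(\mm,\nn)}{\Gamma(\theta+|\nn|)},\qquad
Q_{u,u'}(\mm,\nn)=\frac{T_{u,u'}(\mm,\nn)\,b_{u'}(\nn)}{b_u(\mm)}\quad(\mm\in E_u).
\]
The function $b_u$ is positive on $E_u$, and it vanishes when $m_i=0$ for some $i\in R_u$. Hence $Q_{u,u'}$ is a Markov kernel from $E_u$ to $E_{u'}$. These kernels satisfy the Chapman--Kolmogorov equations, and
\begin{equation}\label{PhiQ}
\Phi_{u,t}(\mm)=\sum_\nn Q_{u,t}(\mm,\nn)\,\Pi_{\alpha+\nn},\qquad\mm\in E_u.
\end{equation}
Let $M_u$ be the corresponding inhomogeneous Markov chain. At an observation of $y_i^*$ it moves deterministically by $\ee_i$. Between observations it jumps from $\mm$ to $\mm-\ee_i$ at rate
\begin{equation}\label{rates}
\rho_i(u,\mm)=\frac{B_u(\mm-\ee_i)}{2B_u(\mm)},\qquad B_u(\mm):=\frac{b_u(\mm)}{\mm!},
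\end{equation}
with $B_u=0$ outside $\mathbb Z_+^K$. These rates depend on all the future data, but they satisfy two estimates that do not.

\begin{proposition}\label{curv}
Let $\mm\in E_u$ and $\kk=\mm-\one_{R_u}$. Then $B_u$ satisfies \eqref{hB} at $\mm$ with $c=2\kappa$, and
\begin{equation}\label{total}
\sum_i\rho_i(u,\mm)\ge\kappa|\kk|^2.
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $u$, and assume that $I=\{i:k_i\ge1\}$ is nonempty, since otherwise both claims are trivial. By Lemma \ref{back} in the Appendix, there is a Lorentzian $a'$ such that $B(\mm)=\beta(\mm)/\kk!$ throughout $E$, where
\begin{equation}\label{beta}
\beta(\mm)=\sum_{\pp\ge\one_R}\frac{a'(\pp)}{\Gamma(\theta+|\mm|+|\pp|)}\prod_{i\in R}\binom{m_i+p_i-1}{m_i}.
\end{equation}
We use \eqref{beta} to define $\beta$ at all integer vectors whose sum and whose coordinates in $R$ are nonnegative. For $i,j\in I$ write $\beta_i=\beta(\mm-\ee_i)$ and, if $|\mm|\ge2$, $\beta_{ij}=\beta(\mm-\ee_i-\ee_j)$. Then
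\begin{equation}\label{Bbeta}
B(\mm-\ee_i)=\frac{k_i\beta_i}{\kk!},\qquad B(\mm-\ee_i-\ee_j)=\frac{k_i(k_j-\delta_{ij})\beta_{ij}}{\kk!},
\end{equation}
and the left hand sides vanish if an index is outside $I$.

Let $n=|\mm|+|\pp|$. Passing from $\mm$ to $\mm-\ee_i$ multiplies the term $\pp$ of \eqref{beta} by
\begin{equation}\label{ratio}
\theta+n-1\quad(i\notin R),\qquad(\theta+n-1)\frac{m_i}{m_i+p_i-1}\quad(i\in R).
\end{equation}
Since $\theta+n-1\ge2\kappa n$, both factors are at least $2\kappa nk_i/(m_i+p_i)$. The Cauchy--Schwarz inequality gives $n\sum_{i\in I}k_i^2/(m_i+p_i)\ge|\kk|^2$. Thus $\sum_{i\in I}k_i\beta_i\ge2\kappa|\kk|^2\beta(\mm)$, which is \eqref{total}. When $|\mm|=1$, \eqref{hB} reduces to \eqref{total}, so assume from now on that $|\mm|\ge2$.

Applying \eqref{ratio} at $\mm-\ee_i$ gives the factor $\theta+n-2\ge\theta$ for $i\in I\setminus R$, and the factor $(\theta+n-2)(m_i-1)/(m_i+p_i-2)\ge m_i-1\ge1$ for $i\in I\cap R$. Hence
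\begin{equation}\label{diag}
\beta_{ii}\ge2\kappa\beta_i,\qquad i\in I.
\end{equation}
We claim that also, for all real $v_i$,
\begin{equation}\label{betalc}
\beta(\mm)\sum_{i,j\in I}v_iv_j\beta_{ij}\le\Big(\sum_{i\in I}v_i\beta_i\Big)^2.
\end{equation}
Choose an integer $r\ge2$ so large that $\eta:=\theta+|\mm|-r-\sum_{i\in R}k_i\le1$. In $G_{a'}$, reweight each $z_i$ with $i\ge1$ by $1/q!$, and differentiate once in each $z_i$ with $i\in R$. This gives
\[
\sum_{\pp\ge\one_R}a'(\pp)\,z_0^{d-|\pp|}\frac{\zz^{\pp-\one_R}}{(\pp-\one_R)!}.
\]
Introduce variables $\zeta,x_1,\ldots,x_K$, multiply by
\[
\frac{(\zeta+\sum_{i\notin R}x_i)^r}{r!}\prod_{i\in R}\frac{(z_i+x_i)^{m_i}}{m_i!},
\]
and merge $\zeta,z_1,\ldots,z_K$ into $\xi$. By Lemma \ref{ops} the result is Lorentzian, and it equals
\[
\sum_{\pp\ge\one_R}\sum_\jj a'(\pp)\,z_0^{d-|\pp|}\,\frac{\mathbf x^\jj}{\jj!}\,\frac{\xi^q}{q!}\prod_{i\in R}\binom{m_i-j_i+p_i-1}{m_i-j_i}.
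\]
Here $q=r+\sum_{i\in R}k_i+|\pp|-|\jj|$, and $\jj\in\mathbb Z_+^K$ is subject to $j_i\le m_i$ for $i\in R$ and $\sum_{i\notin R}j_i\le r$. Note that $q+\eta=\theta+|\mm|-|\jj|+|\pp|$.

Finally, reweight $\xi$ by $c_q=q!/\Gamma(q+\eta)$ for $q+\eta>0$ and $c_q=0$ otherwise. This sequence is log-concave, because $c_{q+1}/c_q=(q+1)/(q+\eta)$ is nonincreasing when $\eta\le1$. In the resulting Lorentzian polynomial, evaluated at $z_0=\xi=1$, the coefficient of $\mathbf x^\jj/\jj!$ is $\beta(\mm-\jj)$ for every $\jj$ supported on $I$ with $|\jj|\le2$. Inequality \eqref{lc} at $\mathbf x=\oo$ now gives \eqref{betalc}.

By \eqref{Bbeta}, by \eqref{betalc} with $k_iv_i$ in place of $v_i$, and by \eqref{diag},
\begin{align*}
\frac{(\sum_iv_iB(\mm-\ee_i))^2}{B(\mm)}-\sum_{i,j}v_iv_jB(\mm-\ee_i-\ee_j)
&\ge\frac1{\kk!}\sum_{i\in I}k_iv_i^2\beta_{ii}\\
&\ge2\kappa\sum_iv_i^2B(\mm-\ee_i).\qedhere
\end{align*}
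\end{proof}

\subsection{Forgetting the multiplicities}

The next Theorem shows that the filter forgets everything about its starting point except its class.

\begin{theorem}\label{forget}
For all sampling times, all data, and all $\mm,\nn$ of the same class on $(s,t]$,
\[
H^2\big(\Phi_{s,t}(\mm),\Phi_{s,t}(\nn)\big)\le\min\big\{\|\mm-\nn\|_1^2,\ C_s\big\}\,e^{-\kappa(t-s)}.
\]
\end{theorem}

\begin{proof}
Let $R$ be the common class. By \eqref{PhiQ}, it suffices to prove the bound for $q=Q_{s,t}(\mm,\cdot)$ and $q'=Q_{s,t}(\nn,\cdot)$.

Suppose first that $\nn=\mm+\ee_i$, and let $M_s$ be uniform on $\{\mm,\nn\}$. The law of $M_u$ is $\mu_u=a_ub_u$, where
\[
a_u=a_sT_{s,u},\qquad a_s=\frac{\delta_\mm}{2b_s(\mm)}+\frac{\delta_\nn}{2b_s(\nn)}.
\]
The polynomial $G_{a_s}$ is a monomial times a nonnegative linear form, so $a_u$ is Lorentzian by Proposition \ref{closure}.

Let $u>s$ not be a sampling time. The support of $\mu_u$ is the box $\Lambda=\{\mathbf l:\one_{R_u}\le\mathbf l\le\bar\nn\}\subset E_u$, where $\bar\nn$ is $\nn$ plus the multiplicities observed in $(s,u]$. On this box $\mu_u=AB_u$, with
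\[
A(\mathbf l)=\mathbf l!\,a_u(\mathbf l)=\partial_\zz^{\mathbf l}G_{a_u}(1,\oo).
\]
Inequality \eqref{lc} for $\partial_\zz^{\mathbf l}G_{a_u}$ gives \eqref{hA}, and Proposition \ref{curv} gives \eqref{hB}. Setting $A$ and $B_u$ to zero outside $\Lambda$ changes no term in either inequality, so Lemma \ref{poinc} applies with $c=2\kappa$.

For a function $F$, let $f_u=Q_{u,t}F$, so that $f_u(M_u)$ is a martingale. Its variance does not jump at sampling times, where the chain moves deterministically. Between sampling times, by \eqref{rates} and Lemma \ref{poinc},
\[
\frac d{du}\Var_{\mu_u}f_u=\sum_{\mathbf l,j}\mu_u(\mathbf l)\rho_j(u,\mathbf l)(\nabla_jf_u(\mathbf l))^2=\tfrac12\mathcal E(f_u)\ge\kappa\Var_{\mu_u}f_u.
\]
Therefore $\Var_{\mu_s}f_s\le e^{-\kappa(t-s)}\Var_{\mu_t}F$.

Take $F=(q-q')/(q+q')$, with $0/0=0$, and let $\Delta=\frac12\sum(q-q')^2/(q+q')$. Then $\Var_{\mu_t}F=\Delta$. Also $f_s(\mm)-f_s(\nn)=2\Delta$, so that $\Var_{\mu_s}f_s=\Delta^2$. It follows that
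\[
H^2(q,q')\le\Delta\le e^{-\kappa(t-s)}.
\]
The set $E_s$ is a product of intervals, so any two of its points are joined within it by a lattice path of length $\|\mm-\nn\|_1$. The triangle inequality gives the first bound.

For the second bound, take $s=0$. We may assume $t>2/\kappa$, since otherwise $C_0e^{-\kappa t}>1$. Start the chain from $\mm$ and let $S_u=|M_u-\one_{R_u}|$. Each observation increases $S_u$ by at most two, because it adds one unit to $M_u$ and removes at most one element from $R_u$. Hence
\[
g(u)=\E_\mm S_u-2\,\#\{k:0<t_k\le u\}
\]
has no upward jumps. Between sampling times, \eqref{total} gives
\[
g'(u)\le-\kappa\,\E_\mm S_u^2\le-\kappa\max\{g(u),0\}^2.
\]
Thus $g$ is nonincreasing, and $1/g$ grows at rate at least $\kappa$ while $g$ is positive. So $g(1/\kappa)\le1$, and
\begin{equation}\label{down}
\kappa\int_{1/\kappa}^{2/\kappa}\E_\mm S_u^2\,du\le g(1/\kappa)-g(2/\kappa)\le1+2N_0.
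\end{equation}
Now $q=\E_\mm Q_{u,t}(M_u,\cdot)$. By convexity and the first bound applied on $(u,t]$,
\[
H^2\big(q,Q_{u,t}(\one_{R_u},\cdot)\big)\le e^{-\kappa(t-u)}\,\E_\mm S_u^2.
\]
The same estimates hold for $\nn$, so $H^2(q,q')\le2e^{2-\kappa t}(\E_\mm S_u^2+\E_\nn S_u^2)$ for $u\le2/\kappa$. Averaging over $u\in[1/\kappa,2/\kappa]$ and using \eqref{down},
\[
H^2(q,q')\le4e^2(1+2N_0)e^{-\kappa t}\le C_0e^{-\kappa t}.\qedhere
\]
\end{proof}

\subsection{Filtering from a window and from an arbitrary prior}

The constant $C_s$ in Theorem \ref{forget} does not depend on $\mm$ and $\nn$. This lets us absorb an arbitrarily long past and an arbitrary initial law, and leads to the main result.

\begin{theorem}\label{main}
Let $X$ be the FV process with nonatomic mutation measure $\alpha$, and let $0\le s<t$.

{\rm(i)} Let $X_0\sim\Pi_\alpha$, so that $\nu_t=\Phi_{0,t}(\oo)$, and let $R$ be the set of values observed both in $(0,s]$ and in $(s,t]$. Then, for every data sequence,
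\[
H^2\big(\nu_t,\Phi_{s,t}(\one_R)\big)\le C_se^{-\kappa(t-s)}.
\]

{\rm(ii)} Let $X_0$ have any law, and let $s>0$. There are $\F_t$-measurable probability weights $(\pi_R)_{R\subset V_s}$ such that, almost surely,
\[
H^2\Big(\nu_t,\sum_{R\subset V_s}\pi_R\,\Phi_{s,t}(\one_R)\Big)\le C_se^{-\kappa(t-s)}.
\]

{\rm(iii)} Let $X_0$ have any law, and suppose that $C=\sup_uC_u<\infty$. Then
\[
\E H^2\big(\nu_t,\Phi_{s,t}(\oo)\big)\le C\big(1+\kappa(1+\theta)(t-s)\big)e^{-\kappa(t-s)}.
\]
Moreover, for each fixed $s$, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log H^2\big(\nu_t,\Phi_{s,t}(\oo)\big)\le-\kappa.
\]
\end{theorem}

\begin{proof}
For $r\le s$ and any $\mm$, \eqref{PhiQ} and the Chapman--Kolmogorov equations give
\begin{equation}\label{split}
\Phi_{r,t}(\mm)=\sum_\nn Q_{r,s}(\mm,\nn)\,\Phi_{s,t}(\nn).
\end{equation}
All the $\nn$ with positive weight have the same class on $(s,t]$. It consists of the values in $V_s$ that are atoms of $\mm$ or are observed in $(r,s]$. Taking $r=0$ and $\mm=\oo$, part (i) follows from Theorem \ref{forget} and convexity.

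For (ii), fix $0<\varepsilon<\min(s,t_1)$. By \eqref{trans}, we may generate $X_\varepsilon$ by drawing $J_\varepsilon$ points from $X_0$, forming their point measure $\Xi$, and sampling from $\Pi_{\alpha+\Xi}$. Conditioning first on $\Xi$ gives
\begin{equation}\label{anyprior}
\nu_t=\E[\Phi_{\varepsilon,t}(\Xi)\mid\F_t].
\end{equation}
Let $R(\Xi)$ be the class in \eqref{split} for $r=\varepsilon$ and $\mm=\Xi$. As in (i),
\[
H^2\big(\Phi_{\varepsilon,t}(\Xi),\Phi_{s,t}(\one_{R(\Xi)})\big)\le C_se^{-\kappa(t-s)}.
\]
Joint convexity gives (ii) with $\pi_R=\P(R(\Xi)=R\mid\F_t)$.

In (iii) we may take $s=0$, because given $\F_s$ the signal after time $s$ is a FV process with initial law $\nu_s$. Fix $0<\varepsilon<\min(t,t_1)$ and define $\Xi$ as above. Note that $\Phi_{0,t}(\oo)=\Phi_{\varepsilon,t}(\oo)$. Let $\tau$ be the last time at which an atom of $\Xi$ is observed for the first time, with $\tau=\varepsilon$ if none is ever observed.

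If $\tau<t$, every atom of $\Xi$ observed in $(\tau,t]$ was already observed in $(\varepsilon,\tau]$. Hence \eqref{split} writes both $\Phi_{\varepsilon,t}(\Xi)$ and $\Phi_{\varepsilon,t}(\oo)$ as mixtures of laws $\Phi_{\tau,t}(\nn)$ with one common class. Theorem \ref{forget}, convexity and \eqref{anyprior} yield
\begin{equation}\label{taubound}
H^2\big(\nu_t,\Phi_{0,t}(\oo)\big)\le\E\big[\min\{1,Ce^{-\kappa(t-\tau)}\}\mid\F_t\big],
\end{equation}
where on $\{\tau\ge t\}$ we used $H\le1$.

It remains to bound the tail of $\tau$. Given $\Xi$, the law of $X_u$ for $u\ge\varepsilon$ is the mixture \eqref{predict}, in which $\Pi_\alpha$ has weight $p_{\Xi,\oo}(u-\varepsilon)$. Under that component each later observation has law $P_0$, and so almost surely avoids the atoms of $\Xi$. Since $|\Xi|=J_\varepsilon$, Lemma \ref{tail} gives
\[
\P(\tau>u)\le1-\E\,p_{\Xi,\oo}(u-\varepsilon)=\P(J_u>0)\le(1+\theta)e^{-\kappa u}.
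\]
Thus $\E e^{\kappa\min(\tau,t)}\le e^{\kappa\varepsilon}+\kappa(1+\theta)t$. Taking expectations in \eqref{taubound} and letting $\varepsilon\to0$ proves the bound in mean.

For $0<\kappa'<\kappa$, the right hand side of \eqref{taubound} is at most $Ce^{-\kappa't}\E[e^{\kappa'\tau}\mid\F_t]$. As $\E e^{\kappa'\tau}<\infty$, the last factor is a nonnegative martingale and is almost surely bounded. Letting $\kappa'\uparrow\kappa$ completes the proof.
\end{proof}

If the window contains $n$ observations with multiplicities $n_i$, each approximation in Theorem \ref{main} has at most $\prod_{i\in V_s}(2+n_i)\le3^n$ components. Suppose that $N_u\le N$ for all $u$, and let $C=60(1+N)$. In (i) and (ii), a window of length $\kappa^{-1}\log(C/\delta)$ then gives $H^2\le\delta$ with at most $3^N(C/\delta)^N$ components, for every $\delta\in(0,1)$ and however large $t$ is.

The next Proposition shows that for $\theta\le1$ no approximation based on the same information has a better exponent.

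\begin{proposition}\label{sharp}
Let $X_0\sim\Pi_\alpha$, and suppose that the only observation up to time $t$ is a value $y$ at time $s$. For every law $\hat\nu$ that does not depend on $y$, and for $P_0$-almost every $y$,
\[
H^2(\nu_t,\hat\nu)\ge\tfrac12e^{-\theta(t-s)/2}.
\]
\end{proposition}

\begin{proof}
By \eqref{predict}, $\nu_t=(1-p)\Pi_\alpha+p\Pi_{\alpha+\delta_y}$ with $p=e^{-\theta(t-s)/2}$. So $\nu_t$ gives probability $p$ to $\{x:x(\{y\})>0\}$. The law $\hat\nu$ charges this set only if $y$ is one of the countably many atoms of its mean measure. For all other $y$, $H^2(\nu_t,\hat\nu)\ge1-\sqrt{1-p}\ge p/2$.
\end{proof}

\section{Interpretations and concluding remarks}

The results separate two kinds of information carried by past data. The multiplicities of old observations are forgotten at rate at least $\kappa$, whatever is observed afterwards. The fact that a value has appeared before cannot be forgotten uniformly in the data, because a repeated value proves that its lineage has survived. For instance, if the only observation is $y$ at time $t$, then $\Phi_{0,t}(\delta_y)=\Pi_{\alpha+2\delta_y}$ and $\Phi_{0,t}(\oo)=\Pi_{\alpha+\delta_y}$ for every $t$. This is why Theorem \ref{main}(i) keeps the set $R$. Under the model such late reappearances are exponentially rare, and part (iii) can dispense with it.

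The bounds cannot hold with the same constants for all $\alpha$ with atoms. Let $\alpha$ have total mass $\theta$ and an atom of mass $e^{-\theta t/2}$ at $y$, so that $\gamma(m\delta_y)=e^{-\theta t/2}+m$ in \eqref{update}. Let $y$ be observed once, at time $t$. As $t\to\infty$, the filters started from $\delta_y$ and from $2\delta_y$ both concentrate on the components $\Pi_{\alpha+2\delta_y}$ and $\Pi_{\alpha+\delta_y}$, with limiting odds $\theta/(\theta+1)$ and $2\theta/(\theta+2)$ respectively. The two posterior means of $x(\{y\})$ therefore stay apart, although the starting points have the same class.

For $\theta>1$ we have only shown that the best exponent lies between $1/2$ and $\theta/2$. We have also not decided whether the factor $1+N_s$ can be removed from the constant, and we have not treated the Dawson--Watanabe signals of \cite{PRS}.

\section*{Appendix}
\renewcommand{\thesection}{A}
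\setcounter{theorem}{0}\setcounter{equation}{0}

The first Lemma expresses the likelihood of the future data through the weights of the recursion run backwards. It is a form of the backward representation used for smoothing in \cite{ALR23}. We derive it directly in order to obtain the Lorentzian property. Let $\omega(m,p)=0$ if $mp=0$, and otherwise let $\omega(m,p)=(m+p-1)!/\{(m-1)!\,(p-1)!\}$. Set
\[
W_R(\mm,\pp)=\frac{\prod_{i\in R}\omega(m_i,p_i)}{\Gamma(\theta+|\mm|+|\pp|)}.
\]

\begin{lemma}\label{back}
For each $u\in[s,t]$ there is a Lorentzian $a'_u$, supported on vectors that vanish outside $V_u$, such that
\[
b_u(\mm)=\sum_\pp a'_u(\pp)\,W_{R_u}(\mm,\pp)
\]
for all $\mm\in\mathbb Z_+^K$ that vanish on $V_u\setminus R_u$.
\end{lemma}

\begin{proof}
At $u=t$ we have $V_t=R_t=\emptyset$, and we take $a'_t=\delta_\oo$. We proceed backwards, one interval or one observation at a time.

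On an interval without observations the sets $V$ and $R$ are constant. We claim that $\D W_R=W_R\D^{\mathsf T}$. Both sides vanish at $(\mm,\pp)$ if $m_ip_i=0$ for some $i\in R$. Otherwise put $r=\theta+|\mm|+|\pp|-1$. Then $2(\D W_R-W_R\D^{\mathsf T})/W_R$ at $(\mm,\pp)$ equals
\[
r\sum_{i\in R}\frac{m_i(m_i-1)-p_i(p_i-1)}{m_i+p_i-1}+r\sum_{i\notin R}(m_i-p_i)-2(\lambda_{|\mm|}-\lambda_{|\pp|}).
\]
Each fraction equals $m_i-p_i$, and $2(\lambda_{|\mm|}-\lambda_{|\pp|})=r(|\mm|-|\pp|)$, so the expression is zero. Only finitely many vectors lie below a given one, and hence $e^{h\D}W_R=W_Re^{h\D^{\mathsf T}}$. Going back by a time $h$ thus replaces $a'$ by $a'e^{h\D}$.

Consider next an observation of $y_i^*$, and call it \emph{last} if this value does not occur later in $(s,t]$. Let $R^-$ and $R^+$ be the sets just before and just after it. They agree outside $\{i\}$. Further, $i\notin R^-$ exactly when the observation is new, in which case $m_i=0$, and $i\notin R^+$ exactly when it is last, in which case $p_i=0$. Set $\gamma'\equiv1$ if it is last, and $\gamma'(\pp)=p_i$ otherwise. Then
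\[
\gamma(\mm)\,W_{R^+}(\mm+\ee_i,\pp)=\gamma'(\pp)\,W_{R^-}(\mm,\pp+\ee_i).
\]
This is trivial for an observation that is both new and last. If it is only new, only last, or neither, it reduces respectively to
\[
\omega(1,p)=p,\qquad m=\omega(m,1),\qquad m\,\omega(m+1,p)=p\,\omega(m,p+1).
\]
Crossing the observation backwards therefore replaces $a'$ by $a'U'$, where $U'$ is as in \eqref{DU} with $\gamma'$ in place of $\gamma$. Both steps respect the conditions on the supports, and both preserve the Lorentzian property by Proposition \ref{closure}.
\end{proof}

The second Lemma is due to Tavar\'e \cite{T}.

\begin{lemma}\label{tail}
For $u>0$, $\P(J_u>0)\le(1+\theta)e^{-\theta u/2}$.
\end{lemma}

\begin{proof}
The absorption time of $J$ is a sum of independent exponential variables with rates $\lambda_n$, $n\ge1$. Conditioning on those with $n\ge2$,
\[
\P(J_u>0)\le e^{-\lambda_1u}\prod_{n\ge2}\frac{\lambda_n}{\lambda_n-\lambda_1}
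=e^{-\theta u/2}\prod_{n\ge2}\frac{n(n+\theta-1)}{(n-1)(n+\theta)}=(1+\theta)e^{-\theta u/2}.\qedhere
\]
\end{proof}

\end{document}
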